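\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Nested Control of DC Microgrids without Permanent Leakage:\\
Size-Independent Tuning when Communication Dominates the Electrical Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested nonlinear distributed control shares the load of a DC microgrid while keeping the converter voltages in a prescribed band. Its known large-signal certificates need a time-scale separation of unquantified size and network-dependent conditions, typically enforced by a leakage that spoils the sharing. We give an explicit certificate that needs no permanent leakage. It covers RLC networks with positive-conductance and constant-current loads, at most one generator per bus, and connected, undirected, delay-free communication. The consensus loop is weighted by the ratings, which is only a rescaling when the ratings are equal. The communication Laplacian must dominate the Laplacian of the power lines by an explicit factor, and each integrator must be slower than the circuit elements by another. Neither factor grows with the network. The equilibrium set, a point or a compact arc, is then globally exponentially stable for all constant load currents and all communication time constants, at a rate that depends on the network. With a dead-zone anti-windup term, sharing is exact whenever some voltage profile in the dead zone achieves it. We also show that the domination condition is necessary up to a constant factor in the worst case. Below that level, rings of $n$ identical generators can be unstable at integrator time constants of order $n^2$, so no time-scale threshold is valid for all sizes.
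\end{abstract}

\begin{IEEEkeywords}
DC microgrids, nested nonlinear control, exact current sharing, voltage containment, scalable stability
\end{IEEEkeywords}

\section{Introduction}
The distributed generators (DGs) of a DC microgrid should carry the load in proportion to their ratings, and their voltages should never leave a safe band. Microgrids also grow, so a tuning chosen today should remain valid after units and lines are added. The nested controller of Abdolmaleki and Bergna-Diaz \cite{AB} addresses the first two requirements with a simple structure. A consensus loop estimates the common per-unit current, and a saturated local integrator drives each DG towards that estimate. This paper asks when the same structure meets the third requirement without giving up either of the others.

\subsection{Literature Review and Research Gap}
Several consensus controllers combine proportional sharing with proven stability by regulating an average of the voltages \cite{Trip,Nahata,Malan}. An average does not bound the individual voltages. The saturation in \cite{AB} does, but that controller was proposed without a stability proof.

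Following an analysis of the AC case \cite{ASB}, Skaga, Sadabadi and Bergna-Diaz studied variants of it by singular perturbation, with three orderings of the time scales. In \cite{Fast} the communication is fast, and the integrators carry a sufficiently large permanent leakage. In \cite{Slow} the communication is slow, and a reduced map of the whole network must be monotone. In \cite{Source}, our starting point, only the integrators are slow. There a monotonicity condition is enforced through leakages found from a worst-case optimization, which has to be repeated when the topology changes. The leakages make the sharing approximate, and an added linear term in the actuator does the same to the containment.

In all three works the amount of separation comes from an existence theorem applied to one network. It is estimated in \cite{Source} from the inertia-to-damping ratios of single components, but this estimate is an assumption. It deserves scrutiny, since consensus systems with fixed gains can lose stability as they grow \cite{Tegling}. Two questions are thus left open. Can a scalable certificate preserve exact sharing? And when is the required separation independent of the size of the network?

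\subsection{Contributions}
We study the controller of \cite{AB} with its consensus loop weighted by the ratings, under Assumptions~\ref{as:net} and~\ref{as:phi} below.
\begin{itemize}
\item Theorem~\ref{th:main} proves global exponential stability of the equilibrium set under two explicit conditions. One compares the communication graph with the electrical graph. The other compares each integrator with the circuit time constants. The conditions involve neither the leakage, the number of DGs, the algebraic connectivity, nor the time constants of the consensus loop. When every bus hosts a DG, one inequality per link and one per DG suffice (Corollary~\ref{co:local}).
\item Proposition~\ref{pr:eq} shows that the equilibria misallocate no more current than the best voltage profile in the dead zone of the anti-windup term. In particular, sharing is exact whenever such a profile achieves it. The dead zone may cover any fraction of the band below one, at no cost in the tuning.
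\item Theorem~\ref{th:conv} shows that, for controllers with a dead zone, the graph condition cannot in general be weakened by more than a constant factor, however slow the integrators are made. This is a worst-case statement, proved on rings. We do not claim that the condition is necessary on each network.
\end{itemize}

The main step is Lemma~\ref{le:static}. Seen from the consensus loop, the saturated integrators and the static grid need not form a passive system. We show that their shortage of passivity is bounded by the disagreement of the consensus variable \emph{across power lines}, which links laid along those lines can dissipate. The proof uses the incremental storage of \cite{Jaya}, weighted by a positive steady state of the grid. Such weights are familiar from $M$-matrix theory \cite{BP} and relative entropy methods \cite{MMP}, and our branchwise estimates follow the ground-state technique for Hardy inequalities \cite{FS}. Proposition~\ref{pr:eq} is related to the $\ell_1$-optimality of decentralized anti-windup control found in \cite{Agner}.

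Section~\ref{sec:model} gives the model and Section~\ref{sec:stab} the stability proof. Section~\ref{sec:tune} derives the local tuning rule and its converse. Section~\ref{sec:case} evaluates the rule on the benchmark of \cite{Source}, and Section~\ref{sec:conc} concludes.

\section{System Modeling and Control Framework}\label{sec:model}
Let $\cG=\{1,\dots,n\}$, $\cE$ and $\cN$ index the DGs, lines and buses. DG $i$ has rated current $r_i>0$ and imposes a voltage $u_i$ at its terminal. A filter with resistance $R_i$ and inductance $L_i$ joins this terminal to bus $b(i)$. Line $e$ has parameters $R_e^\cE$ and $L_e^\cE$. Bus $b$ has capacitance $C_b$, load conductance $G_b$ and constant load current $I_b^{\rm cte}\in\mathbb{R}$.

For $f\in\mathbb{C}^n$ we write $|f|_R^2=\sum_iR_i|f_i|^2$ and $|f|_{1/R}^2=\sum_i|f_i|^2/R_i$. The Euclidean norm is $|\cdot|$, the identity is $\mathbb{I}$, the all-ones vector is $\one$, and $\succeq$ is the semidefinite order. Products and quotients of vectors are taken entrywise. A bar marks an equilibrium value and a tilde the deviation from it.

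\subsection{Nonlinear Nested Distributed Control Framework}
The objectives are containment, $|u_i(t)-V^*|\le\Delta$ for all $t$, and proportional sharing, $I_i^\cG/r_i-I_j^\cG/r_j\to0$ for all $i,j$. Let $\cL$ be the Laplacian of the communication graph, with weights $a_{ij}$. DG $i$ runs
\begin{subequations}\label{eq:ctrl}
\begin{align}
u_i&=\omega(v_i)=V^*+\Delta\tanh(v_i/\Delta),\\
\tau_i\dot v_i&=-\phi_i(v_i)+K_i(\lambda_i-I_i^\cG/r_i),\label{eq:v}\\
\tau_i^p\dot\lambda_i&=I_i^\cG-r_i\lambda_i-(\cL\zeta)_i-k(\cL\lambda)_i,\label{eq:lam}\\
\tau_i^d\dot\zeta_i&=(\cL\lambda)_i,\label{eq:zeta}
\end{align}
\end{subequations}
with positive gains and time constants. Containment holds by construction. Equations \eqref{eq:lam}--\eqref{eq:zeta} form a proportional-integral consensus estimator \cite{FYL}. They differ from those of \cite{AB} in that the local mismatch is multiplied by the DG's own rating, so no further data are exchanged. If all ratings are equal, this factor is absorbed by rescaling $\zeta$, $k$, $\tau_i^p$ and $\tau_i^d$. The linear actuator term and the leakage in $\zeta$ used in \cite{Source} are absent.

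\subsection{Dynamical Model of the Closed-Loop DC Microgrid}
With incidence matrices $\beta^\cG$, $\beta^\cE$ and diagonal parameter matrices, the grid is that of \cite{Source}:
\begin{subequations}\label{eq:grid}
\begin{align}
L\dot I^\cG&=u-\beta^\cG V-RI^\cG,\\
L^\cE\dot I^\cE&=-\beta^\cE V-R^\cE I^\cE,\\
C\dot V&=\beta^{\cG\top}I^\cG+\beta^{\cE\top}I^\cE-GV-I^{\rm cte}.
\end{align}
\end{subequations}
For $x=\col(I^\cG,I^\cE,V)$ this reads $\mathcal{Q}\dot x=(\mathcal{J}-\mathcal{P})x+\col(u,0,-I^{\rm cte})$. Here $\mathcal{Q}=\diag(L,L^\cE,C)$, $\mathcal{P}=\diag(R,R^\cE,G)$ and $\mathcal{J}=-\mathcal{J}^\top$. We denote by $Y(s)$ the transfer matrix from $u$ to $I^\cG$, and by $\Xi$ the static gain from $u$ to $x$.

\begin{assumption}[Networks]\label{as:net}
All resistances, inductances, capacitances and load conductances are positive. Each bus hosts at most one DG, and each component of the electrical graph contains a DG. The communication graph is undirected and connected.
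\end{assumption}

\begin{assumption}[Anti-windup]\label{as:phi}
For some $v_0\ge0$, each $\phi_i$ is globally Lipschitz, vanishes on $[-v_0,v_0]$, and has slope bounded below by a positive constant outside this interval.
\end{assumption}

The smooth term $\rho(v)v$ of \cite{Source}, with or without permanent leakage, satisfies Assumption~\ref{as:phi} with $v_0=0$, since its slope is at least $\rho(0)>0$. How small $\rho(0)$ is will not matter. A term that is truly inactive away from saturation has $v_0>0$. We call
\[
\mathcal{U}_0=[V^*-\Delta_0,V^*+\Delta_0]^n,\qquad \Delta_0=\Delta\tanh(v_0/\Delta),
\]
the \emph{dead zone}.

The closed loop has state $\bx=\col(x,v,\lambda,\zeta)$ and a globally Lipschitz vector field. It conserves $\sum_i\tau_i^d\zeta_i$, and adding a multiple of $\one$ to $\zeta$ affects no other variable. We fix the value of this sum throughout, and let $\cX^*$ be the set of equilibria with that value.

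\section{System Steady State and Stability}\label{sec:stab}
We regard the grid as a graph whose vertices are the terminals and the buses, and whose branches are the filters and the lines. Branch $lm$ has conductance $y_{lm}$, and $\sum_{lm}$ counts each branch once. Set $G_l=0$ on terminals and $r_l=0$ on buses, and define
\[
(Af)_l=G_lf_l+\sum_my_{lm}(f_l-f_m).
\]
The matrix $A$ is a symmetric nonsingular $M$-matrix. Its Schur complement on the terminals is $Y(0)$, which therefore has nonpositive off-diagonal entries and nonnegative row and column sums \cite{DB}.

\subsection{Equilibrium Analysis}
Let $I(u)$ be the vector of steady DG currents at constant voltages $u$. Define
\[
\lambda_s(u)=\frac{\sum_iI_i(u)}{\sum_ir_i},\qquad
\mathcal{C}(u)=\sum_i|r_i\lambda_s(u)-I_i(u)|.
\]
Thus $\mathcal{C}(u)$ is the total misallocated current, and it vanishes exactly when the sharing is proportional.

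\begin{proposition}[Steady state]\label{pr:eq}
Under Assumptions~\ref{as:net} and~\ref{as:phi}, $\cX^*$ is nonempty, and every equilibrium satisfies
\[
\mathcal{C}(\bar u)\le\min_{u\in\mathcal{U}_0}\mathcal{C}(u).
\]
\end{proposition}

\begin{proof}
Put $f_i(u)=r_i\lambda_s(u)-I_i(u)$, so that $\sum_if_i(u)=0$. By \eqref{eq:zeta} and the sum of \eqref{eq:lam} over $i$, an equilibrium has $\bar\lambda=\lambda_s(\bar u)\one$. Then \eqref{eq:v} becomes
\begin{equation}\label{eq:ss}
r_i\phi_i(\bar v_i)/K_i-f_i(\omega(\bar v))=0,\qquad i\in\cG.
\end{equation}
Conversely, a solution of \eqref{eq:ss} gives an equilibrium, because $\cL\bar\zeta=-f(\bar u)$ is solvable. The first term of \eqref{eq:ss} grows linearly and the second is bounded. The left side therefore points outward on large spheres, and it has a zero by Brouwer's theorem.

Now let $u\in\mathcal{U}_0$, and suppose that $\lambda_s(u)\ge\lambda_s(\bar u)$. Let $\mathcal{S}=\{i:\bar u_i>u_i\}$. By \eqref{eq:ss}, $f_i(\bar u)>0$ forces $\bar u_i>V^*+\Delta_0$, hence $i\in\mathcal{S}$. Likewise $f_i(\bar u)<0$ forces $i\notin\mathcal{S}$. The sum $\sum_{i\in\mathcal{S}}Y_{ij}(0)$ is nonnegative for $j\in\mathcal{S}$ and nonpositive otherwise, so $\sum_{i\in\mathcal{S}}(I_i(\bar u)-I_i(u))\ge0$. It follows that
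\[
\tfrac12\mathcal{C}(\bar u)=\sum_{i\in\mathcal{S}}f_i(\bar u)\le\sum_{i\in\mathcal{S}}f_i(u)\le\tfrac12\mathcal{C}(u).
\]
If $\lambda_s(u)<\lambda_s(\bar u)$, use $\{i:\bar u_i<u_i\}$ and reverse the signs.
\end{proof}

\subsection{Two Network Inequalities}
Define the \emph{sharing mode} $z=A^{-1}r$. It is the voltage increment that raises every DG current by its rating. Its entries are positive by Assumption~\ref{as:net}. The certificate uses any three positive numbers $Z$, $d$, $T$ with
\begin{equation}\label{eq:const}
Z\ge\max_lz_l,\qquad d\le\min_iR_ir_i,\qquad T\ge T_1+3T_2.
\end{equation}
Here $T_2=\max_iR_iC_{b(i)}$, and $T_1$ is the largest of the ratios $L_i/R_i$, $L_e^\cE/R_e^\cE$ and, for buses without a DG, $C_b/G_b$.

It is not necessary to compute $z$, because
\begin{equation}\label{eq:Zloc}
\max_lz_l\le\max_i\frac{r_i}{G_{b(i)}}+\max_iR_ir_i.
\end{equation}
Indeed, $z_i=z_{b(i)}+R_ir_i$ at terminal $i$. A bus $b$ at which $z$ is largest among the buses receives no current from the lines, so it hosts a DG $i$ and $G_bz_b\le r_i$.

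Finally, define the \emph{electrical Laplacian} $\cL_\cE\in\mathbb{R}^{n\times n}$ by
\begin{equation}\label{eq:LE}
\lambda^\top\cL_\cE\lambda=\min\sum_{\text{lines }lm}y_{lm}(\lambda_l-\lambda_m)^2,
\end{equation}
where $\lambda_{b(i)}=\lambda_i$ and the minimum is over the values at the buses without a DG. This is the Kron reduction of the Laplacian of the lines, and it equals that Laplacian when every bus hosts a DG.

\begin{lemma}[Shortage of passivity]\label{le:static}
For $w,\lambda\in\mathbb{R}^n$ put $\eta_i=\lambda_i-w_i/z_i$ and $\varepsilon_i^0=r_i\lambda_i-(Y(0)w)_i$. There is a seminorm $q=q(w,\lambda)$ such that
\begin{equation}\label{eq:static}
\eta^\top\varepsilon^0\ge q^2-2q\sqrt{Z\lambda^\top\cL_\cE\lambda},\qquad
|\eta|_{1/R}^2\le\frac{2q^2}{d},\qquad
|\varepsilon^0|_R^2\le2Zq^2.
\end{equation}
\end{lemma}

\begin{proof}
Extend $\lambda$ to the buses by the minimizer in \eqref{eq:LE}. Extend $w$ by requiring $(Aw)_b=0$ at every bus. On all vertices put $\eta=\lambda-w/z$, $X=z\eta$ and $\varepsilon^0=r\lambda-Aw$. This agrees with the statement on the terminals, and $\varepsilon^0$ vanishes on the buses. Since $r=Az$ and $w=z\lambda-X$,
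\begin{equation}\label{eq:eps0}
\varepsilon_l^0=(AX)_l-\sum_my_{lm}z_m(\lambda_l-\lambda_m).
\end{equation}
Consequently,
\begin{equation}\label{eq:split}
\eta^\top\varepsilon^0=\eta^\top AX-\sum_{lm}y_{lm}(\lambda_l-\lambda_m)(z_m\eta_l-z_l\eta_m).
\end{equation}
Define
\[
q^2=\frac12\sum_{lm}y_{lm}(z_l+z_m)(\eta_l-\eta_m)^2+\frac12\sum_{i\in\cG}r_i\eta_i^2 .
\]
The second inequality in \eqref{eq:static} is immediate.

Let $g_l=2Zz_l/(2Z-z_l)$, which lies in $(0,2Z]$. On every branch,
\begin{subequations}
\begin{align}
(\eta_l-\eta_m)(X_l-X_m)&=\tfrac12(z_l+z_m)(\eta_l-\eta_m)^2+\tfrac12(z_l-z_m)(\eta_l^2-\eta_m^2),\label{eq:b1}\\
(X_l-X_m)^2&=z_lz_m(\eta_l-\eta_m)^2+(z_l-z_m)(z_l\eta_l^2-z_m\eta_m^2),\label{eq:b2}\\
(z_m\eta_l-z_l\eta_m)^2&\le2Z(z_l+z_m)(\eta_l-\eta_m)^2+(z_l-z_m)(g_l\eta_l^2-g_m\eta_m^2).\label{eq:b3}
\end{align}
\end{subequations}
All three follow by expansion. In \eqref{eq:b3}, the right side minus the left side equals
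\[
\frac{2Z(z_l+z_m)-z_lz_m}{(2Z-z_l)(2Z-z_m)}\,\bigl[(2Z-z_m)\eta_l-(2Z-z_l)\eta_m\bigr]^2\ge0.
\]
We multiply each relation by $y_{lm}$ and sum over the branches. The last terms are evaluated from $Az=r$, which gives, for every vector $f$,
\[
\sum_{lm}y_{lm}(z_l-z_m)(f_l-f_m)=\sum_l(r_l-G_lz_l)f_l .
\]
Using also $z_lz_m\le Z(z_l+z_m)/2$, we obtain in turn
\[
\eta^\top AX=q^2+\tfrac12\sum_lG_lz_l\eta_l^2,\qquad
\sum_{lm}y_{lm}(X_l-X_m)^2\le2Zq^2,\qquad
\sum_{lm}y_{lm}(z_m\eta_l-z_l\eta_m)^2\le4Zq^2 .
\]
The extension of $\lambda$ is constant across each filter. Hence \eqref{eq:split} and the Cauchy--Schwarz inequality give the first inequality in \eqref{eq:static}. For the same reason, \eqref{eq:eps0} gives $\varepsilon_i^0=(X_i-X_{b(i)})/R_i$ at terminal $i$, and the third inequality follows.
\end{proof}

The second inequality bounds the error made in treating the grid as static.

\begin{lemma}[Electrical transients]\label{le:dyn}
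For all $\varpi\in\mathbb{R}$ and $w\in\mathbb{C}^n$,
\[
|(Y(\jj\varpi)-Y(0))w|_R\le T|\varpi|\,|w|_{1/R}.
\]
\end{lemma}

\begin{proof}
Normalize $|w|_{1/R}=1$. Let $x$ be the phasor response to $w$ at frequency $\varpi$, and let $x^0=\Xi w$. Denote their DG currents by $I$ and $I^0$, and put $\delta=I-I^0$. The power balance $\operatorname{Re}w^*I=x^*\mathcal{P}x\ge|I|_R^2$ implies
\[
|I-\tfrac12R^{-1}w|_R\le\tfrac12,
\]
and the same holds for $I^0$. Thus $|\delta|_R\le1$, which settles the case $T_1|\varpi|\ge1$. It also follows that $|I^0|_R\le1$, that $x^{0*}\mathcal{P}x^0\le1$, and that the static voltages $w-RI^0$ of the DG buses satisfy $|w-RI^0|_{1/R}\le1$.

Let $T_1|\varpi|<1$, and put $\xi=x-x^0$ and $E=(\xi^*\mathcal{P}\xi)^{1/2}\ge|\delta|_R$. From $(\jj\varpi\mathcal{Q}-\mathcal{J}+\mathcal{P})\xi=-\jj\varpi\mathcal{Q}x^0$ we get $E^2\le|\varpi|\,|\xi^*\mathcal{Q}x^0|$. The inductors and the buses without a DG contribute at most $T_1E$ to $|\xi^*\mathcal{Q}x^0|$. The entry of $\xi$ at bus $b(i)$ is $-(R_i+\jj\varpi L_i)\delta_i-\jj\varpi L_iI_i^0$, so the DG buses contribute at most $T_2(\sqrt2E+T_1|\varpi|)$. Hence either $E\le T_1|\varpi|$ or $E\le(T_1+(1+\sqrt2)T_2)|\varpi|$.
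\end{proof}

\subsection{Lyapunov Stability Analysis}

\begin{theorem}[Global exponential stability]\label{th:main}
Let Assumptions~\ref{as:net} and~\ref{as:phi} hold, and let $Z,d,T$ satisfy \eqref{eq:const}. Suppose that, for some $\gamma>1$,
\begin{align}
k\cL&\succeq\gamma Z\cL_\cE,\tag{T1}\label{eq:T1}\\
\frac{\tau_iR_ir_i}{K_i}&>T\Bigl(1+\frac{2\gamma}{\gamma-1}\sqrt{Z/d}\Bigr)\qquad\text{for all }i\in\cG.\tag{T2}\label{eq:T2}
\end{align}
Then the following hold for all $I^{\rm cte}$ and all $\tau_i^p,\tau_i^d>0$.
\begin{enumerate}
\item The set $\cX^*$ is a point or a compact arc. It is a point if $v_0=0$, or if some equilibrium does not share exactly.
\item There are $M,\alpha>0$, depending on the closed-loop system, such that every solution has a limit $\bx_\infty\in\cX^*$ with
\[
|\bx(t)-\bx_\infty|\le Me^{-\alpha t}\dist(\bx(0),\cX^*).
\]
In particular, every equilibrium is Lyapunov stable.
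\item The converter voltages are contained at all times. If some $u\in\mathcal{U}_0$ gives proportional sharing, then every solution converges to proportional sharing.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a solution and any $\bar\bx\in\cX^*$, and let $\varrho=|\bx(0)-\bar\bx|$. Double bars denote $L_2$ norms on $[0,t]$. The symbol $\lesssim$ hides constants that may depend on the closed-loop system, but not on the solution or on $t$. In Steps~1--3 they do not depend on $\bar\bx$ either. Put $\tau_p=\diag(\tau_i^p)$, $\tau_d=\diag(\tau_i^d)$ and
\[
c_i=\frac{\tau_ir_i}{K_i},\qquad
w_i=\omega(v_i)-\omega(\bar v_i),\qquad
\chi_i=\frac{r_i}{K_i}\bigl(\phi_i(v_i)-\phi_i(\bar v_i)\bigr),\qquad
\varepsilon_i=r_i\tilde\lambda_i-\tilde I_i^\cG .
\]
The controller becomes
\begin{equation}\label{eq:inc}
c_i\dot v_i=\varepsilon_i-\chi_i,\qquad
\tau_p\dot\lambda=-\varepsilon-\cL\tilde\zeta-k\cL\tilde\lambda,\qquad
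\tau_d\dot\zeta=\cL\tilde\lambda .
\end{equation}
Let $\eta$, $\varepsilon^0$ and $q$ be given by Lemma~\ref{le:static} for the pair $(w,\tilde\lambda)$. Let $\xi=\tilde x-\Xi w$, and let $\delta=\tilde I^\cG-Y(0)w$ be its first block. Then $\varepsilon=\varepsilon^0-\delta$.

\emph{Step 1: the storage function.} Define
\[
S=\frac12\tilde\lambda^\top\tau_p\tilde\lambda+\frac12\tilde\zeta^\top\tau_d\tilde\zeta
+\sum_{i\in\cG}\frac{c_i}{z_i}\int_{\bar v_i}^{v_i}\bigl(\omega(s)-\omega(\bar v_i)\bigr)\,ds .
\]
Since $0<\omega'\le1$, each integral lies between $w_i^2/2$ and $\tilde v_i^2/2$. Put $p=(k\tilde\lambda^\top\cL\tilde\lambda)^{1/2}$. From \eqref{eq:inc} and $w_i\chi_i\ge0$ we get $\dot S\le-\eta^\top\varepsilon-p^2$. Lemma~\ref{le:static} and \eqref{eq:T1} then give
\begin{equation}\label{eq:Sdot}
\dot S\le-q^2+\frac{2}{\sqrt\gamma}\,pq-p^2+\sqrt{2/d}\;q\,|\delta|_R .
\end{equation}

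\emph{Step 2: the electrical transient.} The vector $\xi$ obeys the exponentially stable linear system $\mathcal{Q}\dot\xi=(\mathcal{J}-\mathcal{P})\xi-\mathcal{Q}\Xi\dot w$. Its transfer matrix from $\dot w$ to $\delta$ is $(Y(s)-Y(0))/s$. By Lemma~\ref{le:dyn}, Parseval's identity and causality,
\begin{equation}\label{eq:delta}
\|\delta\|_R\le T\|\dot w\|_{1/R}+O(\varrho),\qquad \|\xi\|\lesssim\|\dot w\|+\varrho .
\end{equation}
Next, $\varepsilon_i^2=(c_i\dot v_i)^2+\chi_i^2+2c_i\chi_i\dot v_i$. The product $\chi_i\dot v_i$ is the time derivative of a nonnegative function of $v_i$ that is bounded by a constant times $\tilde v_i^2$. Therefore
\begin{equation}\label{eq:vdot}
\|c_i\dot v_i\|^2+\|\chi_i\|^2\le\|\varepsilon_i\|^2+O(\varrho^2).
\end{equation}
Let $\Theta=\min_iR_ic_i$, which exceeds $T$ by \eqref{eq:T2}. As $|\dot w_i|\le|\dot v_i|$, inequalities \eqref{eq:delta} and \eqref{eq:vdot} give $\|\delta\|_R\le(T/\Theta)\|\varepsilon\|_R+O(\varrho)$. Lemma~\ref{le:static} gives $\|\varepsilon\|_R\le\sqrt{2Z}\|q\|+\|\delta\|_R$. Hence
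\begin{equation}\label{eq:delta2}
\|\delta\|_R\le\frac{T\sqrt{2Z}}{\Theta-T}\,\|q\|+O(\varrho).
\end{equation}

\emph{Step 3: integral and uniform bounds.} Let $\vartheta=2T\sqrt{Z/d}/(\Theta-T)$. Integrating \eqref{eq:Sdot} and inserting \eqref{eq:delta2} yields
\[
S(t)+(1-\vartheta)\|q\|^2-\frac{2}{\sqrt\gamma}\|p\|\|q\|+\|p\|^2\lesssim\varrho^2+\varrho\|q\|.
\]
Condition \eqref{eq:T2} says that $1-\vartheta>1/\gamma$, so the quadratic form on the left is positive definite. Thus $S(t)+\|p\|^2+\|q\|^2\lesssim\varrho^2$. By \eqref{eq:static} and \eqref{eq:delta}--\eqref{eq:delta2}, the $L_2$ norms of $\cL\tilde\lambda$, $\eta$, $\varepsilon$, $\chi$, $\dot w$ and $\xi$ are all $\lesssim\varrho$. Moreover,
\[
\frac{d}{dt}\,\tilde\lambda^\top\cL\tilde\zeta
=(\cL\tilde\lambda)^\top\tau_d^{-1}\cL\tilde\lambda-(\cL\tilde\zeta)^\top\tau_p^{-1}\bigl(\cL\tilde\zeta+\varepsilon+k\cL\tilde\lambda\bigr),
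\]
and $|\tilde\lambda^\top\cL\tilde\zeta|\lesssim S$. Integration gives $\|\cL\tilde\zeta\|^2\lesssim\varrho^2+\varrho\|\cL\tilde\zeta\|$. The residual $\mathbf{e}=\col(\xi,\eta,\chi,\cL\tilde\lambda,\cL\tilde\zeta)$ therefore satisfies
\begin{equation}\label{eq:res}
\|\mathbf{e}\|\lesssim\varrho .
\end{equation}

The bound on $S$ gives $|\tilde\lambda|+|\tilde\zeta|+|w|\lesssim\varrho$ at all times. The grid is a stable linear system driven by $w$, so $|\tilde x|+|\varepsilon|\lesssim\varrho$ as well. Now write
\[
c_i\dot v_i=-\bigl(\chi_i+r_iw_i/K_i\bigr)+\bigl(\varepsilon_i+r_iw_i/K_i\bigr).
\]
The slope of $\phi_i+\omega$ has a positive lower bound, and the last bracket is $O(\varrho)$. Hence $|\tilde v|\lesssim\varrho$, and altogether
\begin{equation}\label{eq:sup}
\sup_{t\ge0}|\bx(t)-\bar\bx|\lesssim\varrho .
\end{equation}

\emph{Step 4: the equilibrium set.} Applying \eqref{eq:res} to constant solutions shows that $\mathbf{e}=0$ on $\cX^*$. Conversely, $\mathbf{e}=0$ means that, for some $\theta\in\mathbb{R}$,
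\[
\tilde\lambda=\theta\one,\qquad w_i=\theta z_i,\qquad\tilde x=\Xi w,\qquad\tilde\zeta=0,\qquad\chi=0 .
\]
Then $\tilde I_i^\cG=\theta r_i$ and $\varepsilon=0$, so the state is an equilibrium. Let $J_i=\{v:\phi_i(v)=\phi_i(\bar v_i)\}$, which is either $[-v_0,v_0]$ or $\{\bar v_i\}$. Let $\mathcal{I}_i=(\omega(J_i)-\omega(\bar v_i))/z_i$, a compact interval containing $0$. We have shown that $\cX^*$ is parametrized by $\theta\in\bigcap_i\mathcal{I}_i$. Some $J_i$ is a point if $v_0=0$ or, by \eqref{eq:ss}, if $\bar\bx$ does not share exactly. This proves 1).

\emph{Step 5: the residual bounds the distance.} We claim that, for every state,
\begin{equation}\label{eq:err}
\dist(\bx,\cX^*)\lesssim|\mathbf{e}| .
\end{equation}
The residual has the form $\Phi(\bx)-\Phi(\bar\bx)$ for a fixed map $\Phi$, which is constant on $\cX^*$ by Step~4. So $\mathbf{e}$ does not depend on $\bar\bx$, and it suffices to prove \eqref{eq:err} with one fixed $\bar\bx$.

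Let $v_i'$ be the point of $J_i$ nearest to $v_i$. Then $|v_i-v_i'|\lesssim|\chi_i|$. For $|\bar v_i|\le v_0$ this is Assumption~\ref{as:phi}. For $|\bar v_i|>v_0$ it holds because at least the fraction $(|\bar v_i|-v_0)/(|\bar v_i|+v_0)$ of any interval ending at $\bar v_i$ lies outside $[-v_0,v_0]$.

Let $\theta_0$ be the mean of $\tilde\lambda$. Then $|\tilde\lambda_i-\theta_0|+|w_i/z_i-\theta_0|\lesssim|\mathbf{e}|$, and so $\dist(\theta_0,\mathcal{I}_i)\lesssim|\mathbf{e}|$. For intervals with a common point, the distance to the intersection is the largest of the individual distances. Hence some $\theta\in\bigcap_i\mathcal{I}_i$ satisfies $|\theta-\theta_0|\lesssim|\mathbf{e}|$. Let $\bx^\theta$ be the corresponding equilibrium. Both $v_i'$ and $v_i^\theta$ lie in the compact set $J_i$, on which $\omega'$ is bounded below, and $|\omega(v_i')-\omega(v_i^\theta)|\lesssim|\mathbf{e}|$. Thus $|v-v^\theta|\lesssim|\mathbf{e}|$. The other components of $\bx-\bx^\theta$ are bounded through $\xi$, $\cL\tilde\lambda$ and $\cL\tilde\zeta$, using $\one^\top\tau_d\tilde\zeta=0$. This proves \eqref{eq:err}.

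\emph{Step 6: exponential convergence.} We finish with a standard integral argument, cf.\ \cite{TPL}. Let $\psi(t)=\dist(\bx(t),\cX^*)$. Apply \eqref{eq:res}--\eqref{eq:err} from any initial time $t_0$, with $\bar\bx$ nearest to $\bx(t_0)$. For some constant $M_0$ this gives
\[
\sup_{t\ge t_0}\psi(t)^2\le M_0\psi(t_0)^2,\qquad\int_{t_0}^\infty\psi^2\,dt\le M_0\psi(t_0)^2 .
\]
Hence $t\,\psi(t_0+t)^2\le M_0^2\psi(t_0)^2$, so $\psi$ is at least halved over every interval of length $4M_0^2$. The vector field is Lipschitz and vanishes on $\cX^*$, so $|\dot\bx|\lesssim\psi$. Integration proves 2). Statement 3) follows from the range of $\omega$ and Proposition~\ref{pr:eq}.
\end{proof}

\begin{remark}
The arc in statement 1) has a physical meaning. When sharing is exact inside the dead zone, the voltages can be shifted along the sharing mode without affecting either objective. The initial state selects the shift.
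\end{remark}

\section{Tuning Guidelines for Stability Guarantees}\label{sec:tune}

\subsection{Decentralized Tuning}
By \eqref{eq:const} and \eqref{eq:Zloc}, the numbers $Z$, $d$ and $T$ can be fixed once from bounds on the components. Condition \eqref{eq:T2} is then local. Condition \eqref{eq:T1} becomes local through the usual path comparison of Laplacians \cite{DS}.

\begin{corollary}[Local rule]\label{co:local}
Under Assumptions~\ref{as:net} and~\ref{as:phi}, suppose that every bus hosts a DG. For each line $e$ choose a communication path $\Pi_e$, with $|\Pi_e|$ links, between the DGs at its ends. If each DG satisfies \eqref{eq:T2} with $\gamma=2$, and each link satisfies
\begin{equation}\label{eq:link}
ka_{ij}\ge2Z\sum_{e:\,\{i,j\}\in\Pi_e}\frac{|\Pi_e|}{R_e^\cE},
\end{equation}
then the conclusions of Theorem~\ref{th:main} hold.
\end{corollary}

\begin{proof}
If line $e$ joins the buses of DGs $l$ and $m$, then $(\lambda_l-\lambda_m)^2\le|\Pi_e|\sum_{\{i,j\}\in\Pi_e}(\lambda_i-\lambda_j)^2$. Divide by $R_e^\cE$ and sum over $e$ to obtain \eqref{eq:T1} with $\gamma=2$.
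\end{proof}

With one link along each line, \eqref{eq:link} reads $ka_{ij}\ge2Z/R_e^\cE$. Suppose $Z$ is taken from \eqref{eq:Zloc}. A new DG within the same component bounds can then be added, with its bus, lines and links, and no existing gain has to change. The conditions also survive the tripping of lines, any increase of the load conductances, and any change of the constant load currents.

\subsection{Time-Scale Separation Cannot Replace Domination}
Singular perturbation suggests that \eqref{eq:T1} could be traded for slower integrators. We show that this cannot be done uniformly in the size.

A \emph{ring family} consists of microgrids with DGs indexed by $\mathbb{Z}/n\mathbb{Z}$, one at every bus, where $n$ runs over the large multiples of a period $P$. The communication graph is the ring with uniform weight $a$, and $\tau$, $\tau^p$, $\tau^d$ are common to all DGs. The electrical graph is connected. Its lines, the loads and the remaining DG data repeat a fixed $P$-periodic pattern. All members thus have the same $Z$, $d$ and $T$.

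We call the family \emph{fragile} if there are $0<t_1<t_2$ with the following property. For all large $n$ and all $\tau\in[t_1n^2,t_2n^2]$, the member with $n$ DGs has an exactly sharing equilibrium whose linearization has an eigenvalue with positive real part. These intervals overlap for large $n$, so every sufficiently large $\tau$ destabilizes some member.

\begin{theorem}[Worst-case necessity]\label{th:conv}
Let $v_0>0$ and $h_0=\Delta_0^2/(2\Delta^2-\Delta_0^2)$.
\begin{enumerate}
\item Fix one type of DG, a bus capacitance, a line with conductance $y$ and given inductance, and an integer $\ell\ge1$. Let all buses have the same, sufficiently small, load conductance $G$, and put $Z=r(R+1/G)$. There is a ring family of these DGs, with positive load currents and with lines spanning at most $\ell$ links, that satisfies \eqref{eq:T1} for some $\gamma>1$ if
\[
ka\ge2\,\ell^2Zy,
\]
and that is fragile, for all $\tau^p,\tau^d>0$, if
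\[
ka\le\frac{h_0^2}{50}\,\ell^2Zy .
\]
\item For every $\gamma\in(0,1/8)$ there is a fragile ring family, with two types of DG, that satisfies \eqref{eq:T1} with this $\gamma$ and $Z=\max_lz_l$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a criterion for fragility.} Choose any $P$-periodic $\bar v$ with $|\bar v_i|<v_0$. Set $\bar\lambda=\one/2$, $\bar I_i^\cG=r_i/2$ and $\bar\zeta$ constant. Equations \eqref{eq:grid} determine in turn the bus voltages, the line currents, and periodic loads $I^{\rm cte}$ for which this state is an equilibrium. These loads do not depend on $n$, $\tau$, $k$ or $a$.

Let $\kappa=2\pi/n$. We seek solutions of the linearization of the form $e^{st+\jj\kappa i}f_i$ with $f$ $P$-periodic, on which all operators act as $P\times P$ matrices. The Laplacian acts as a circulant matrix $\cL(\kappa)$ with eigenvalues $4a\sin^2(\kappa/2+\pi m/P)$, $0\le m<P$. The eigenvector for $m=0$ is $\one$. The impedance $Y(s)^{-1}$ acts as
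\[
H(s,\kappa)=R+sL+\bigl(G+sC+\cL_\cE(s,\kappa)\bigr)^{-1},
\]
where $\cL_\cE(s,\kappa)$ represents the Laplacian of the line admittances. This matrix is analytic near $(0,0)$, and $H:=H(0,0)$ is entrywise nonnegative with positive diagonal. Since $H(0,-\kappa)$ is the complex conjugate of $H(0,\kappa)$, we have $\partial_\kappa H(0,0)=\jj H'$ with $H'$ real.

Put $D=\diag\bigl(r_i/(K_i\omega'(\bar v_i))\bigr)$. The linearization of \eqref{eq:inc} gives $\varepsilon=\tau sDw$, and the grid gives $w=H(s,\kappa)(\diag(r)\tilde\lambda-\varepsilon)$. Hence a small $s\ne0$, with $\tau s$ also small, is an eigenvalue if
\begin{equation}\label{eq:char}
\Bigl[\tau^ps\,\mathbb{I}+k\cL(\kappa)+\frac{\cL(\kappa)^2}{\tau^ds}\Bigr]
+\tau sD\bigl(\mathbb{I}+\tau sH(s,\kappa)D\bigr)^{-1}H(s,\kappa)\diag(r)
\end{equation}
is singular. The corresponding mode has $\one^\top\tilde\zeta=0$ on the ring, so it respects the conserved quantity. Define
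\[
\mu_1=\tfrac1P\one^\top DHr>0,\qquad
\mu_2=\tfrac1P\one^\top DHDHr>0,\qquad
\mu_3=\tfrac1P\one^\top DH'r .
\]

Substitute $\tau=\hat\tau/\kappa^2$ and $s=\kappa^3\sigma/\hat\tau$, so that $\tau s=\kappa\sigma$. The second term of \eqref{eq:char} is $O(\kappa)$. The bracket leaves $\one$ and $\one^\perp$ invariant. On $\one^\perp$ it is $\kappa^{-3}$ times an analytic matrix that is invertible at $\kappa=0$. Eliminating $\one^\perp$ by a Schur complement therefore changes the entry along $\one$ by $O(\kappa^5)$. After division by $\kappa$, singularity of \eqref{eq:char} becomes the scalar equation
\[
\frac{a^2\hat\tau}{\tau^d\sigma}+\mu_1\sigma+\kappa\bigl(ka+\jj\mu_3\sigma-\mu_2\sigma^2\bigr)+O(\kappa^2)=0,
\]
which is analytic in $(\sigma,\kappa,\hat\tau)$ for $\sigma\ne0$, $\hat\tau>0$ and small $\kappa$. At $\kappa=0$ its roots are $\sigma=\jj\Omega$, where $\Omega^2=a^2\hat\tau/(\tau^d\mu_1)$, and the derivative in $\sigma$ at each root is $2\mu_1$. The implicit function theorem gives
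\[
\operatorname{Re}\sigma=-\frac{\kappa}{2\mu_1}\bigl(ka-\mu_3\Omega+\mu_2\Omega^2\bigr)+O(\kappa^2),
\]
locally uniformly in $\hat\tau$. Every real $\Omega\ne0$ arises from some $\hat\tau$. Taking $\Omega$ near $\mu_3/(2\mu_2)$ shows that the family is fragile if
\begin{equation}\label{eq:frag}
ka<\frac{\mu_3^2}{4\mu_2}.
\end{equation}

The right side of \eqref{eq:frag} is unchanged when $D$ is scaled, and it is continuous in the line conductances. We evaluate it for electrically isolated cells $\{1,\dots,P\}$. In that case $H$ is the static impedance matrix of one cell and $H'_{ij}=(j-i)H_{ij}$. We then connect the network by adding ties of small conductance $y_0$ between all consecutive buses, which preserves strict inequalities.

\emph{Step 2: identical DGs.} Let $N=\lceil\pi\sqrt{y/G}\,\rceil$ and $P=\ell N$. Join buses $i$ and $i+\ell$ of the same cell by a line of conductance $y$. Each cell then consists of $\ell$ interleaved feeders of $N$ buses. Path comparison gives $a\cL_\cE\preceq(\ell^2y+y_0)\cL$, which proves the claim about \eqref{eq:T1} for $y_0<y$.

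Number the buses of a feeder by $m=1,\dots,N$, and let $\cL_N$ be the Laplacian of the unweighted path. The vector $\varphi_m=\cos(\pi(m-\frac12)/N)$ is an eigenvector of $\cL_N$ with eigenvalue $\nu=4\sin^2(\pi/(2N))$. It satisfies $\one^\top\varphi=0$ and $|\varphi|^2=N/2$. Pairing $\varphi$ with $\cL_N\col(1,\dots,N)=\col(-1,0,\dots,0,1)$ gives
\[
\sum_mm\varphi_m=-\frac2\nu\cos\frac{\pi}{2N}.
\]
The feeder impedance $R\,\mathbb{I}+(G\,\mathbb{I}+y\cL_N)^{-1}$ has the eigenvalue $H_0=R+1/G$ on $\one$ and the eigenvalue $H_1=R+1/(G+y\nu)$ on $\varphi$.

Since $5\pi^2<50$, we can fix $h\in(0,h_0)$ with $h^2/(5\pi^2)>h_0^2/50$. The inequality $h<h_0$ is equivalent to $(1+h)/(1-h)<\cosh^2(v_0/\Delta)$. So there is $\varsigma$ with $\varsigma(1-h)>1$ and $\varsigma(1+h)<\cosh^2(v_0/\Delta)$. Define $\bar v_m\in(0,v_0)$ by
\[
1/\omega'(\bar v_m)=\cosh^2(\bar v_m/\Delta)=\varsigma(1+h\varphi_m).
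\]
After scaling, $D=\diag(1+h\varphi_m)$ on each feeder. Its constant part contributes nothing to $\mu_3$, because $H$ is symmetric. We obtain
\[
\mu_2=rH_0\Bigl(H_0+\frac{h^2}{2}H_1\Bigr),\qquad
\mu_3=\frac{r\ell h}{N}(H_1-H_0)\sum_mm\varphi_m .
\]
As $G\to0$ we have $y\nu/G\to1$, $GH_0\to1$ and $GH_1\to1/2$. Thus $4\mu_2\sim r(4+h^2)/G^2$ and $\mu_3\sim r\ell hN/(\pi^2G)$. Since $Z=rH_0$ and $N^2\sim\pi^2y/G$,
\[
\frac{1}{\ell^2Zy}\cdot\frac{\mu_3^2}{4\mu_2}\longrightarrow\frac{h^2}{\pi^2(4+h^2)}>\frac{h_0^2}{50}.
\]
So \eqref{eq:frag} holds in the stated range when $G$, and then $y_0$, are small.

It remains to check the loads. The bus voltage along a feeder is a fixed smooth function of $\varphi_m$, and the formula for $\varphi$ gives $\varphi_0=\varphi_1$ and $\varphi_{N+1}=\varphi_N$. The net feeder current at each bus is thus $y$ times a second difference, which is $O(N^{-2})$. Hence $I_b^{\rm cte}=r/2+O(G+y_0)>0$.

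\emph{Step 3: two types of DG.} Let $P=2$ and $\bar v=0$, and join the two buses of a cell by a line of conductance $y$. Fix $r_1$, and fix $G_2$ so large that $\gamma(1+y/G_2)<1/8$. Let $G_1$, $r_2$, $R_1$, $R_2$ and $y_0$ tend to zero, and choose the gains so that $D_1/D_2\to0$. In the limit, $H_{11}=1/y+1/G_2$ and the other entries of $H$ equal $1/G_2$. With $D$ scaled so that $D_2=1$,
\[
\mu_2\to\frac{r_1}{2G_2^2},\qquad
\mu_3\to-\frac{r_1}{2G_2},\qquad
Z\to r_1\Bigl(\frac1y+\frac1{G_2}\Bigr).
\]
The choice $ka=\gamma Z(y+y_0)$ satisfies \eqref{eq:T1}. It tends to $\gamma r_1(1+y/G_2)$, while the right side of \eqref{eq:frag} tends to the larger number $r_1/8$. The family is therefore fragile close to the limit.
\end{proof}

\begin{remark}
For $\ell=1$, the unstable microgrids in part 1) are ordinary ones. The DGs are identical, run at half their rating and lie inside the dead zone. The loads are nearly equal, and the two graphs are the same ring. The unstable mode is a long travelling wave, driven by the variation of the slope of $\omega$ along each feeder. Any singular perturbation threshold for these networks must grow at least like $n^2$. This does not contradict \cite{Source}, whose hypotheses include a strictly increasing leakage.
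\end{remark}

\section{Case Study}\label{sec:case}
We evaluate the conditions for the 48\,V benchmark of \cite{Source}. The figures below come from the formulas, and no simulation is involved. The ratings are $(12,4,8,8)$\,A, the filter resistances are $(0.075,0.06,0.0825,0.09)\,\Omega$, and the load resistances are at most $40\,\Omega$. All branches have an $L/R$ ratio of $2$\,ms, and all buses have capacitance $2.2$\,mF. By \eqref{eq:const} and \eqref{eq:Zloc} we may take
\[
Z=481\,\mathrm{V},\qquad d=0.24\,\mathrm{V},\qquad T=2.6\,\mathrm{ms}.
\]
For $\gamma=2$, condition \eqref{eq:T2} holds if $\tau_iR_ir_i/K_i\ge0.47$\,s. With $K_i=48$\,V this is met by $\tau=(26,94,35,32)$\,s. With a link along every line, \eqref{eq:link} holds for $ka_{ij}=6414$\,A on the $0.15\,\Omega$ lines and $ka_{ij}=3207$\,A on the $0.3\,\Omega$ lines.

These values are more demanding than those of \cite{Source}, where $\tau$ lies between $5$ and $11$\,s and $k=10$. Divided by the mean rating, our consensus gains are about $800$ and $400$. They do not force a fast consensus loop, since $\tau_i^p$ can be increased freely. In return, the tuning is valid for any number of DGs of these four types, one per bus, in any topology built from the same components under Assumption~\ref{as:net}. Containment is exact, and sharing is exact whenever it is achievable in the dead zone. The tunings of \cite{Source} apply to one network and aim at a sharing error of $5\%$.

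\section{Conclusion and Future Work}\label{sec:conc}
With rating-weighted consensus, nested nonlinear control needs no permanent leakage to have a scalable global stability certificate. It suffices that the communication Laplacian dominates the electrical one as in \eqref{eq:T1}, and that the integrators satisfy the local bound \eqref{eq:T2}. In the worst case the first condition is necessary up to a constant factor, and slower integrators cannot replace it.

The best constant in \eqref{eq:T1} lies between $1/8$ and $1$, and we have not determined it. The tuning is independent of the size, but we make no such claim for the decay rate. Constant-power loads, communication delays, and unequal ratings under unweighted consensus are not covered and remain for future work.

\end{document}
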